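# The QPS-DADAM Convergence Bound: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive momentum | counterexample | directed networks | distributed constrained optimisation | quantised communication

## ABSTRACT

This paper examines the convergence theorem of Lü et al. for the quantised push-sum distributed adaptive momentum (QPS-DADAM) algorithm. The theorem cannot be proved as stated, because it is false. For two agents with linear costs and exact communication, the error can equal 1 at every horizon $T$ while the claimed bound tends to zero. We therefore give a short proof of a corrected theorem. It assumes convex costs, bounded unbiased stochastic subgradients, a compact convex constraint set, a strongly connected network with self-loops and an unbiased quantiser of variance $O(1/t)$. For doubly stochastic weights, the unchanged algorithm has expected error $O(1/\sqrt T+\Delta_T)$, where $\Delta_T$ measures the mismatch between the agents' adaptive scalings. The linear dependence on $\Delta_T$ cannot be improved. After two changes to the algorithm, the expected error is $O(1/\sqrt T)$ for all column-stochastic weights. Three explicit examples show that the published bound fails for three separate reasons.

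## 1 | Introduction

Agents that minimise a sum of private costs often communicate over one-way links of small capacity. Push-sum compensates for the one-way links, quantisation shortens the messages, and adaptive momentum rescales the gradient steps. Lü et al. [1] combined these three tools in the QPS-DADAM algorithm. Their main result [1, Theorem 1] is an error bound for constrained convex problems, from which they infer the rate $\tilde O(1/\sqrt T)$. We show that this bound is false, so no proof of it at full strength exists. We then prove a corrected statement by an elementary argument.

*Literature review:* Nedić and Olshevsky [2] analysed the subgradient-push method. Scutari and Sun [3] introduced a condensed form of push-sum that preserves feasibility, and Yu et al. [4] also adapted push-sum to constraints. Lin and Liu [5] used the push-sum weights to build a Lyapunov function and obtained the rate $O(1/\sqrt T)$ without constraints, quantisation or adaptive scaling. We use the protocol of [3], and our consensus estimate follows [2, 5].

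On the adaptive side, Nazari et al. [6] proposed DADAM, a distributed version of the AMSGrad method of Reddi et al. [7]. The work closest to ours is that of Chen et al. [8]. They showed that unequal local scalings can drive DADAM to a non-stationary point. They suggested tracking the minimum, maximum or average of the scalings, and analysed the average for smooth unconstrained problems with doubly stochastic weights. For minimax problems, Huang et al. [9] gave a stalling example and an upper bound containing a step-size inconsistency term. Min-consensus on step sizes, including the option of rounding them, appears in [10]. Our first counterexample uses the mechanism of [8, 9], and our synchronisation rule is a version of the ideas in [8, 10].

The contributions are as follows.

1. We disprove [1, Theorem 1]. Unequal scalings, unbalanced weights and a fixed quantiser resolution each cause it to fail (Theorem 2).
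2. Under Assumptions 1–4 below, which include quantiser variance $O(1/t)$, we prove a bound consisting of the $1/\sqrt T$ term of [1], with an explicit constant, and one mismatch term (Theorem 1). It covers the unchanged algorithm when the weights are doubly stochastic.
3. Under the same assumptions, a corrected algorithm attains $O(1/\sqrt T)$ for all column-stochastic weights (Corollary 1).

*Organisation:* Section 2 states the problem, and Section 3 describes the algorithms and the published bound. Section 4 proves the corrected theorem. Section 5 gives the counterexamples and can be read before Section 4. Section 6 concludes.

*Notation:* The norm $\|\cdot\|$ is Euclidean. Products ($\odot$), quotients, roots, maxima and inequalities of vectors are taken coordinatewise. For a positive vector $s$, put $\|x\|_s^2=\langle s\odot x,x\rangle$, and let $\Pi_{\mathcal X,s}$ be the projection onto $\mathcal X$ in this norm. For a random vector $W$, put $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$. Throughout, $\alpha_t=1/\sqrt t$, so that $\sum_{t=1}^T\alpha_t\le2\sqrt T$.

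## 2 | Problem Statement

### 2.1 | Problem Formulation

The agents $i\in\mathcal V=\{1,\dots,n\}$ hold convex functions $f_i:\mathbb R^p\to\mathbb R$ and seek a solution $z^*$ of

$$\min_{x\in\mathcal X} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

**Assumption 1.** A query to $f_i$ at a point $z$ returns a vector $g$ with $\|g\|_\infty\le G_\infty$, where $G_\infty>0$. Its conditional mean, given everything preceding the query, is a subgradient of $f_i$ at $z$.

**Assumption 2.** The set $\mathcal X$ is nonempty, closed and convex, and $\|x\|\le R$ for all $x\in\mathcal X$.

*Remark 2.1.* This is the setting of [1], where unbiasedness and closedness are implicit. With $B=\sqrt p\,G_\infty$, Assumption 1 gives $\|g\|\le B$ and makes every $f_i$ $B$-Lipschitz.

### 2.2 | Network Structure

Let $A$ be a nonnegative $n\times n$ matrix. Agent $i$ receives messages from $\mathcal N_i^{\rm in}=\{j:A_{ij}>0\}$.

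**Assumption 3.** The network is strongly connected, $A$ is column-stochastic, and $A_{ii}>0$ for all $i$.

Thus $A^{\mathrm T}$ is the transition matrix of an irreducible aperiodic finite Markov chain. By the convergence theorem for such chains [11, Theorem 4.9], there are a positive probability vector $\phi$ and constants $\mu>0$ and $\nu\in(0,1)$ with

$$|[A^t]_{ij}-\phi_i|\le\mu\nu^t\qquad\text{for all } i,j \text{ and } t\ge1. \tag{2}$$

The push-sum weights are

$$y_{i,0}=1,\qquad y_{i,t}=\sum_jA_{ij}y_{j,t-1}.$$

They are deterministic and positive, satisfy $\sum_i y_{i,t}=n$, and converge to $n\phi_i$. Hence $\delta=\inf_{i,t}y_{i,t}$ lies in $(0,1]$.

## 3 | Algorithm Design

All algorithms below start from $x_{i,0}=m_{i,0}=v_{i,0}=0$ and $\hat v_{i,0}=G_0^2\mathbf 1$, where $G_0>0$. In round $t\ge1$, agent $i$ forms a point $z_{i,t}$ from the quantised states $Q_{t-1}(x_{j,t-1})$ of its in-neighbours. It queries $f_i$ there to obtain $g_{i,t}$, and sets

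$$\begin{aligned}
m_{i,t}&=\beta_{1,t}m_{i,t-1}+(1-\beta_{1,t})g_{i,t},\\
v_{i,t}&=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}\odot g_{i,t},\\
\hat v_{i,t}&=\beta_3\hat v_{i,t-1}+(1-\beta_3)\max(\hat v_{i,t-1},v_{i,t}).
\end{aligned} \tag{3}$$

Here $\beta_1,\beta_2,\beta_3\in[0,1)$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $\lambda\in(0,1)$. The agent then computes $x_{i,t}$. We write $\mathcal F_t$ for the history after all the $x_{i,t}$ have been computed and before they are quantised.

### 3.1 | Random Quantiser

In [1], the quantiser is unbiased and satisfies $\mathbb E\|Q_t(x)-x\|^2\le\epsilon_t\|x\|^2$, with no decay imposed on $\epsilon_t$. Example 3 shows that a fixed resolution is not enough. Our positive results use the following hypothesis.

**Assumption 4.** There is $\sigma\ge0$ such that, for all $j$ and $t\ge1$, conditionally on $\mathcal F_{t-1}$, the vector $Q_{t-1}(x_{j,t-1})-x_{j,t-1}$ has mean zero and mean squared norm at most $\sigma^2/t$.

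*Remark 3.1.* This holds whenever $\epsilon_t=O(1/t)$. It also holds, with $\sigma^2=p/2$, for unbiased rounding to the grid $k_t^{-1}\mathbb Z^p$ with $k_t\ge\sqrt t$ and $Q_0(0)=0$, because such rounding has variance at most $p/(4k_t^2)$. The schedules $k_t=\lceil t^\gamma\rceil$ with $\gamma\in\{0.6,1.5,3\}$ used in the experiments of [1] all qualify.

### 3.2 | The QPS-DADAM Algorithm

Algorithm 1 of [1] combines (3) with

$$\begin{gathered}
w_{i,t}=\sum_jA_{ij}Q_{t-1}(x_{j,t-1}),\qquad z_{i,t}=\frac{w_{i,t}}{y_{i,t}},\\
x_{i,t}=\Pi_{\mathcal X,\sqrt{\hat v_{i,t}}}\Big[w_{i,t}-\alpha_t\frac{m_{i,t}}{\sqrt{\hat v_{i,t}}}\Big].
\end{gathered} \tag{4}$$

The accompanying text in [1] has $z_{i,t}$ in place of $w_{i,t}$ inside the projection. Everything we prove about (4) holds for both versions.

Under Assumptions 1–3 and $\eta=\beta_1/\beta_2<1$, Theorem 1 of [1] asserts that $\bar z_{i,T}=\frac1T\sum_{t=1}^Tz_{i,t}$ satisfies

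$$\mathbb E[f(\bar z_{i,T})-f(z^*)]\le B\Big(\frac{C+D}{T}+\frac E{\sqrt T}+F\Big). \tag{5}$$

With $\epsilon$ denoting the quantiser resolution, the constants are

$$\begin{aligned}
C&=\frac{n^2\max_j\bar h_j}{2}+\frac{nR\mu\nu}{1-\nu}-\frac{2n\mu L\nu^2}{(1-\nu)^2},\\
D&=\frac{2\mu^2(1+R\sqrt\epsilon)(1+\mu\nu)}{(1-\nu)^2\delta}\cdot\frac{\max_j\bar h_j}{\min_j\bar h_j},\\
E&=\frac{4n\mu L\nu}{1-\nu}+2nL,\\
F&=\frac{(1+R\sqrt\epsilon)(3n\mu R\sqrt\epsilon+4n\mu R)}{(1-\nu)\delta\min_j\bar h_j},
\end{aligned}$$

where

$$\bar h_j=\sqrt{\frac{1+\log T}{G_0\theta}}\sum_{d=1}^p\Big(\sum_{t=1}^T|g_{j,t,d}|\Big)^{1/2},\qquad \theta=(1-\eta)(1-\beta_1)\sqrt{(1-\beta_2)(1-\beta_3)}.$$

The main text of [1] does not define $L$ or $\delta$, and we have not consulted its Supporting Information. Our disproof holds for any values of $L,\delta,\mu>0$ and $\nu\in(0,1)$ that do not depend on $T$.

### 3.3 | The Corrected Algorithm

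**Step 1 (Weighted consensus):** Following [3], each state is weighted by the push-sum weight of its sender:

$$z_{i,t}=\frac1{y_{i,t}}\sum_jA_{ij}y_{j,t-1}Q_{t-1}(x_{j,t-1}). \tag{6}$$

**Step 2 (Momentum and scaling):** After (3), the agent chooses a scaling $s_{i,t}$, starting from $s_{i,0}=G_0\mathbf 1$. We consider two rules:

$$\begin{aligned}
\text{local rule:}\quad& s_{i,t}=\sqrt{\hat v_{i,t}},\\
\text{maximum rule:}\quad& s_{i,t}=\max\Big(\big\lceil\sqrt{\hat v_{i,t}}\,\big\rceil_2,\ \max_{j\in\mathcal N_i^{\rm in}}s_{j,t-1}\Big).
\end{aligned}$$

Here $\lceil\cdot\rceil_2$ rounds each coordinate up to the set $\{G_0,2G_0,4G_0,\dots\}$.

**Step 3 (Projection):**

$$x_{i,t}=\Pi_{\mathcal X,s_{i,t}}\Big[z_{i,t}-\frac{\alpha_t}{y_{i,t}}\,\frac{m_{i,t}}{s_{i,t}}\Big]. \tag{7}$$

The *corrected algorithm* is (3), (6) and (7) with the maximum rule. It differs from (4) in two ways: the placement of the weights $y_{i,t}$ and the sharing of the scalings.

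*Remark 3.2.* If $A$ is doubly stochastic, then $y_{i,t}=1$, and (6)–(7) with the local rule is exactly (4). One proof therefore treats both algorithms. Lemma 1 of [1] asserts that $\sum_j|[A^t]_{ij}-1/n|\le\mu\nu^t$, which forces $A\mathbf 1=\mathbf 1$. So the doubly stochastic case includes every network for which that lemma holds as printed.

## 4 | Convergence Proof

In this section, Assumptions 1–4 hold and the iterates follow (3), (6) and (7) with either rule. Put

$$G=\max(G_0,2G_\infty),\qquad \Lambda=R+\sigma+\frac{G\sigma+B/\delta}{G_0}.$$

The idea is to measure all agents in round $t$ in one norm, that of $s_{1,t-1}$. A common norm lets Jensen's inequality handle the mixing. A norm fixed in the previous round makes the term linear in the quantisation noise vanish in expectation. The cost of changing norms is measured by the mismatch

$$\kappa_t=\max_i\|s_{i,t}-s_{1,t-1}\|_\infty,\qquad \Delta_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\kappa_t^2\Big)^{1/2}.$$

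The individual devices are standard. See [12] for summing squared distances over the agents, [7] for telescoping with increasing scalings, and [13] for the use of a previous-round scaling.

### 4.1 | Auxiliary Lemmas

**Lemma 1.** *For all $i$ and $t\ge1$, we have $\|m_{i,t}\|\le B$ and $G_0\mathbf 1\le s_{i,t-1}\le s_{i,t}\le G\mathbf 1$.*

*Proof.* Each update in (3) is a convex combination. By induction, $\|m_{i,t}\|\le B$, $v_{i,t}\le G_\infty^2\mathbf 1$ and $\hat v_{i,t-1}\le\hat v_{i,t}\le\max(G_0,G_\infty)^2\mathbf 1$. This settles the local rule. For the maximum rule, the rounded values are at most $G$, and monotonicity follows from $i\in\mathcal N_i^{\rm in}$. □

Define the unquantised average, the noise and the displacement by

$$u_{i,t}=\frac1{y_{i,t}}\sum_jA_{ij}y_{j,t-1}x_{j,t-1},\qquad e_{i,t}=z_{i,t}-u_{i,t},\qquad d_{i,t}=x_{i,t}-u_{i,t}.$$

The coefficients in $u_{i,t}$ sum to one. Hence $u_{i,t}\in\mathcal X$ for $t\ge2$, while $u_{i,1}=0$. With the indices $i,t$ omitted, the optimality condition for (7) reads

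$$\langle m,x-a\rangle\le\frac y\alpha\langle s\odot(z-x),x-a\rangle\qquad\text{for all }a\in\mathcal X. \tag{8}$$

**Lemma 2.** *For all $i$ and $t\ge1$,*

$$\|e_{i,t}\|_{L^2}\le\sigma\alpha_t,\qquad\|d_{i,t}\|_{L^2}\le(\Lambda-\sigma)\alpha_t,\qquad\|x_{i,t}-z_{i,t}\|_{L^2}\le\Lambda\alpha_t.$$

*Proof.* The first bound holds because $e_{i,t}$ is a convex combination of quantisation errors.

For $t=1$, the second bound follows from $\|d_{i,1}\|\le R$. For $t\ge2$, take $a=u$ in (8). Since $z-x=e-d$,

$$G_0\|d\|^2\le\|d\|_s^2\le\langle s\odot e,d\rangle-\frac\alpha y\langle m,d\rangle\le\Big(G\|e\|+\frac{\alpha B}\delta\Big)\|d\|.$$

Thus $\|d\|\le(G\|e\|+\alpha B/\delta)/G_0$, and the second bound follows from the first. The third is the triangle inequality. □

### 4.2 | Supporting Lemmas

The next lemma bounds the disagreement between agents.

**Lemma 3.** *For all $i,k\in\mathcal V$ and $T\ge1$,*

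$$\sum_{t=1}^T\mathbb E\|z_{i,t}-z_{k,t}\|\le\Big(\frac{8n\mu\nu\Lambda}{\delta(1-\nu)}+4\sigma\Big)\sqrt T.$$

*Proof.* Substitute $x=u+d$ repeatedly in the definition of $u_{i,t}$. Since $u_{j,1}=0$,

$$u_{i,t}=\sum_{\tau=1}^{t-1}\sum_j\frac{[A^{t-\tau}]_{ij}}{y_{i,t}}\,y_{j,\tau}d_{j,\tau}.$$

The number $y_{i,t}/n=\sum_l[A^{t-\tau}]_{il}\,y_{l,\tau}/n$ is a convex combination of the entries in row $i$ of $A^{t-\tau}$. By (2), these entries differ from one another by at most $2\mu\nu^{t-\tau}$. Therefore

$$\Big|\frac{[A^{t-\tau}]_{ij}}{y_{i,t}}-\frac1n\Big|\le\frac{2\mu\nu^{t-\tau}}\delta.$$

The same holds with $k$ in place of $i$. Lemma 2 and $\sum_jy_{j,\tau}=n$ now give

$$\mathbb E\|z_{i,t}-z_{k,t}\|\le2\sigma\alpha_t+\frac{4n\mu\Lambda}\delta\sum_{\tau=1}^{t-1}\nu^{t-\tau}\alpha_\tau.$$

Sum over $t$, using $\sum_{t>\tau}\nu^{t-\tau}=\nu/(1-\nu)$. □

It remains to bound each local cost at the agent's own query points.

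**Lemma 4.** *For all $T\ge1$,*

$$\frac1n\sum_{t=1}^T\sum_{i=1}^n\mathbb E[f_i(z_{i,t})-f_i(z^*)]\le(2pGR^2+2B\Lambda+G\sigma^2)\sqrt T+\frac{4BR}{1-\lambda}+2R\Lambda T\Delta_T.$$

*Proof.* Fix $i$ and $t$, omit these indices, and put $r=s_{1,t-1}$. Write

$$\langle g,z-z^*\rangle=\langle g,z-x\rangle+\langle g-m,x-z^*\rangle+\langle m,x-z^*\rangle.$$

The first term is at most $B\|z-x\|$. The second is at most $4BR\beta_{1,t}$, because $g-m=\beta_{1,t}(g-m_{i,t-1})$ and $\|x-z^*\|\le2R$. For the third, apply (8) with $a=z^*$ and split $s=r+(s-r)$. Then use

$$2\langle r\odot(z-x),x-z^*\rangle\le\|z-z^*\|_r^2-\|x-z^*\|_r^2$$

and $\|s-r\|_\infty\le\kappa_t$. Altogether,

$$\langle g,z-z^*\rangle\le\frac y{2\alpha}\big(\|z-z^*\|_r^2-\|x-z^*\|_r^2\big)+\Big(B+\frac{2Ry\kappa_t}\alpha\Big)\|z-x\|+4BR\beta_{1,t}. \tag{9}$$

By Assumption 1, the expectation of the left side is at least $\mathbb E[f_i(z)-f_i(z^*)]$. Both $r$ and $u$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[e\mid\mathcal F_{t-1}]=0$. Hence

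$$\mathbb E\|z-z^*\|_r^2\le\mathbb E\|u-z^*\|_r^2+G\sigma^2\alpha^2. \tag{10}$$

For $t\ge0$, define the vector

$$P_t=\frac1n\sum_iy_{i,t}\,(x_{i,t}-z^*)\odot(x_{i,t}-z^*)\in[0,4R^2]^p.$$

Jensen's inequality and column-stochasticity give

$$\frac1n\sum_iy_{i,t}\|u_{i,t}-z^*\|_r^2\le\frac1n\sum_{i,j}A_{ij}y_{j,t-1}\|x_{j,t-1}-z^*\|_r^2=\langle r,P_{t-1}\rangle. \tag{11}$$

Take expectations in (9) and average over $i$. Put $b_t=\sqrt t\,s_{1,t-1}$ and $b_0=0$. By (10), (11), Lemma 2 and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\frac1n\sum_i\mathbb E[f_i(z_{i,t})-f_i(z^*)]\le{}&\frac12\mathbb E\langle b_t,P_{t-1}-P_t\rangle+\Big(B\Lambda+\frac{G\sigma^2}2\Big)\alpha_t\\
&+4BR\beta_{1,t}+2R\Lambda\|\kappa_t\|_{L^2}.
\end{aligned} \tag{12}$$

The sequence $b_t$ is nondecreasing by Lemma 1. So, on every sample path,

$$\sum_{t=1}^T\langle b_t,P_{t-1}-P_t\rangle\le\sum_{t=1}^T\langle b_t-b_{t-1},P_{t-1}\rangle\le4R^2\|b_T\|_1\le4pGR^2\sqrt T.$$

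Finally, sum (12) over $t$, using $\sum_t\beta_{1,t}\le1/(1-\lambda)$ and $\sum_{t\le T}\|\kappa_t\|_{L^2}\le T\Delta_T$. □

### 4.3 | Main Results

**Theorem 1.** *Let Assumptions 1–4 hold, and let the iterates follow (3), (6) and (7) with either scaling rule. Set*

$$L=\frac{3\Lambda}\delta+\frac{G(\sigma^2+pR^2)}B+\frac{2R}{1-\lambda},\qquad E=\frac{4n\mu L\nu}{1-\nu}+2nL.$$

*Then, for every agent $k$ and every $T\ge1$,*

$$\mathbb E[f(\bar z_{k,T})-f(z^*)]\le\frac{BE}{\sqrt T}+2R\Lambda\Delta_T. \tag{13}$$

*In particular, (13) holds for the unchanged QPS-DADAM algorithm (4) when $A$ is doubly stochastic.*

*Proof.* By convexity and the Lipschitz property,

$$T\,[f(\bar z_{k,T})-f(z^*)]\le\frac1n\sum_{t=1}^T\sum_{i=1}^n\big(f_i(z_{i,t})-f_i(z^*)+B\|z_{i,t}-z_{k,t}\|\big).$$

By Lemmas 3 and 4 and $\sigma\le\Lambda$, the expectation of the right side is at most

$$\Big(\frac{8n\mu\nu B\Lambda}{\delta(1-\nu)}+6B\Lambda+G\sigma^2+2pGR^2+\frac{4BR}{1-\lambda}\Big)\sqrt T+2R\Lambda T\Delta_T.$$

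The first term in the bracket is at most $4n\mu\nu BL/(1-\nu)$. The other four sum to at most $2BL$. □

**Corollary 1.** *Let Assumptions 1–4 hold. Consider either*

*(a) the corrected algorithm, or*

*(b) the unchanged algorithm (4), when $A$ is doubly stochastic and $\hat v_{i,t}$ does not depend on $i$. The latter holds, for example, if $n=1$ or $G_0\ge G_\infty$.*

*Then, for every agent $k$ and every $T\ge1$,*

$$\mathbb E[f(\bar z_{k,T})-f(z^*)]\le\frac{BE+2R\Lambda G\sqrt{np}}{\sqrt T}. \tag{14}$$

*Proof.* Let $U_t=\max_is_{i,t}$, with $U_t=G_0\mathbf 1$ for $t\le0$. Then $s_{j,t-1}\ge U_{t-n}$ for every $j$. In case (a), this holds because a maximum reaches every agent within $n-1$ rounds. In case (b), it is monotonicity.

Thus $s_{i,t}$ and $s_{1,t-1}$ both lie between $U_{t-n}$ and $U_t$, which gives $\kappa_t^2\le G\langle\mathbf 1,U_t-U_{t-n}\rangle$. The sum over $t\le T$ telescopes to at most $npG^2$. Hence $\Delta_T\le G\sqrt{np/T}$, and (13) applies. □

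*Remark 4.1.* The analysis in [1] passes through seven lemmas, among them a data-dependent bound on the momentum sum taken from [6]. The proof above uses only the mixing bound (2) and the projection inequality (8) at the two points $u_{i,t}$ and $z^*$. The moment recursions enter through Lemma 1 and the identity for $g-m$. This is why it needs neither the condition $\beta_1<\beta_2$ nor a logarithmic factor.

*Remark 4.2.* In the cases of Corollary 1, the published inequality (5) itself holds for $T\ge\nu^2/(1-\nu)^2$ with a suitable $L$, whenever its terms are defined. Put $L_1=L+R\Lambda G\sqrt p/B$, and let $E_1$ be the corresponding value of $E$. The right side of (14) is at most $BE_1/\sqrt T$. With $2L_1$ in place of $L$, the right side of (5) is at least

$$B\Big(\frac{2E_1}{\sqrt T}-\frac{4n\mu L_1\nu^2}{(1-\nu)^2T}\Big),$$

and this is at least $BE_1/\sqrt T$ for such $T$.

*Remark 4.3.* Quantisation may place $\bar z_{k,T}$ outside $\mathcal X$. By Lemma 2, the feasible point $\frac1T\sum_{t=1}^Tx_{k,t}$ satisfies the same bounds with $2B\Lambda/\sqrt T$ added.

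*Remark 4.4.* Under the maximum rule, each coordinate of $s_{i,t}$ changes at most $\log_2(G/G_0)$ times. If only changes are announced, each agent broadcasts at most $p\log_2(G/G_0)$ coordinate updates over the entire run.

## 5 | Counterexamples

We now return to the unchanged algorithm (4).

**Theorem 2.** *Theorem 1 of [1] is false. There are instances satisfying its hypotheses for which the right side of (5) tends to zero and the left side has a positive lower limit. This holds for all $L,\delta,\mu>0$ and $\nu\in(0,1)$ independent of $T$.*

*Proof.* Each example below has $p=1$, satisfies Assumptions 1–3 and has $\epsilon\le1/4$. Parameters that are not specified are arbitrary, subject to $\beta_1<\beta_2$.

In each example, $|g_{j,t}|$ is positive and independent of $t$. Hence $\bar h_j$ is a positive constant times $\sqrt{T(1+\log T)}$. It follows that $C=O(\sqrt{T\log T})$, that $D$ and $E$ are constant, and that $F\to0$. So the right side of (5) tends to zero. We now bound the left side from below. Example 1 alone proves the theorem, and the other two show further causes of failure.

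**Example 1 (Unequal scalings).** Fix $c\in(0,2]$ and take exact communication with

$$A=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix},\qquad\mathcal X=[-1,1],\qquad f_1(x)=(1+c)x,\qquad f_2(x)=-x.$$

Let $G_\infty=3$, $\beta_3=0$ and $G_0^2\le1-\beta_2$. Then $f(x)=cx/2$ and $z^*=-1$. The gradients $g_1=1+c$ and $g_2=-1$ are constant, so (3) gives

$$m_{i,t}=\Big(1-\prod_{\tau=1}^t\beta_{1,\tau}\Big)g_i,\qquad\hat v_{i,t}=(1-\beta_2^t)g_i^2.$$

The two steps $\alpha_tm_{i,t}/\sqrt{\hat v_{i,t}}$ are therefore exactly opposite. Also $y_{i,t}=1$, and the projection is clipping to $[-1,1]$, which is an odd map.

If $z_{1,t}=z_{2,t}=0$, it follows that $x_{1,t}=-x_{2,t}$, and so $z_{1,t+1}=z_{2,t+1}=0$. By induction, $z_{i,t}=0$ for all $t$, and

$$f(\bar z_{i,T})-f(z^*)=c/2\qquad\text{for every }T.$$

For $c=2$ the error is 1.

**Example 2 (Unbalanced weights).** Take exact communication with

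$$A=\begin{pmatrix}1/2&1/4\\1/2&3/4\end{pmatrix},\qquad\mathcal X=[1,2],\qquad f_1(x)=f_2(x)=x.$$

The two agents have identical scalings, and $z^*=1$. We have $y_{1,t}=\frac12+\frac14y_{1,t-1}\to\frac23$. For $t\ge2$, both $x_{j,t-1}$ lie in $\mathcal X$, so $w_{1,t}\ge\frac34$. Hence $\liminf_t z_{1,t}\ge\frac98$, and

$$\liminf_{T\to\infty}\,[f(\bar z_{1,T})-f(z^*)]\ge\frac18.$$

**Example 3 (Fixed resolution).** Take $n=1$, $\mathcal X=[1,2]$, $f(x)=|x-5/4|$, $G_0=G_\infty=1$ and $\beta_1=0$. Let $Q_t$ be unbiased rounding to $\{1,2\}$ on $\mathcal X$ and the identity elsewhere, so that $\epsilon=1/4$.

Then $\hat v_{1,t}=1$ for all $t$, and $z_{1,1}=0$ and $z_{1,2}=1$. For $t\ge2$, the point $z_{1,t}$ is an endpoint of $\mathcal X$, and the gradient step moves it a distance $\alpha_t$ towards the other endpoint. Rounding therefore switches endpoints with probability $\alpha_t$.

Since $\alpha_4=1/2$, the point $z_{1,5}$ is uniform on $\{1,2\}$. The later transitions are symmetric and preserve this law. Thus $\mathbb E\bar z_{1,T}\to3/2$, and Jensen's inequality gives

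$$\liminf_{T\to\infty}\mathbb E[f(\bar z_{1,T})-f(z^*)]\ge\frac14.\qquad\square$$

*Remark 5.1.* Example 1 satisfies Assumption 4 and both inequalities of [1, Lemma 1]. It also contradicts [1, Lemma 7], which bounds $\sum_{t,i}\|z_{i,t}-z^*\|$ by $O(\sqrt{T\log T})$. In the example, this sum equals $2T$.

*Remark 5.2.* In Example 1, $\Delta_T\to c$ and the error is $c/2$, while $B$, $E$, $R$ and $\Lambda$ do not depend on $c$. So the last term of (13) cannot be removed. Letting $c\to0$ shows that it cannot be replaced by a constant multiple of a higher power of $\Delta_T$.

## 6 | Conclusion

The published convergence bound for QPS-DADAM is false, even for two agents with linear costs and exact communication. Under Assumptions 1–4 and with doubly stochastic weights, the unchanged algorithm has expected error $O(1/\sqrt T+\Delta_T)$, and the mismatch term is unavoidable. With weighted push-sum messages and shared scalings, the same short proof gives $O(1/\sqrt T)$ under Assumptions 1–4 alone. We have not optimised the dependence of the constants on $n$, $p$ and $G_0$, and we have not treated time-varying networks.
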